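# Continuum Limits of Congested Random-Access Networks on Periodic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chong, Hannig, and Estep model a large multi-hop collision network by a nonlinear diffusion equation. We find the equation that replaces theirs under congestion, on periodic grids of side $N$ and dimension $d\ge2$ with queue lengths of order $M$. For the exponential (Aloha) transmission rule, with $M\gg N^2$ polynomial in $N$, we prove that the network's own noise turns smooth initial data into a checkerboard wherever the transmission probability exceeds $1/(2d-1)$. The local mean queue length then converges to the solution of a different, explicit partial differential equation. We assume sufficiently large buffers and a regular positive solution whose congested region has either no boundary or a nondegenerate boundary that does not advance. For the linear rule in two dimensions, we assume $M\ge N^5$ and a vanishing checkerboard perturbation of the initial data. We obtain an explicit limit equation at densities between $1/3$ and $1/2$ and, without arrivals, permanent gridlock above $1/2$.

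**Index Terms:** Aloha, continuum modeling, Markov chain, partial differential equation, symmetry breaking.

## I. Introduction

A continuum model replaces the many queues of a large network by the solution of one partial differential equation (PDE). Zhang, Chong, Hannig, and Estep [1] develop such a model for a grid of wireless nodes that relay messages subject to collisions; see also [2], [3]. They first let the queue scale $M$ tend to infinity, which removes the noise, and then refine the grid. Suppose that each node transmits with probability equal to its normalized queue length $z$. Their equation for a two-dimensional grid with routing bias $c$ is

$$\dot z=\nabla\cdot\left[\tfrac14(1+5z)(1-z)^3\nabla z+c\,z(1-z)^4\right].\tag{1}$$

Their convergence theorem assumes a stability condition, which they examine in one dimension. In two dimensions they support (1) by simulations with $M=N^3$.

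A model used for provisioning must also be right when the network is congested. In this paper we show that congestion changes the equation, and we identify the new one.

Section II explains the mechanism on a uniformly loaded network. Above a critical load, a node with a slightly longer queue jams its competitors, and the queues split into a checkerboard of long and short ones.

Section III contains the main result, Theorem 1. It concerns the exponential rule, under which each queued message requests the channel independently. We work on a periodic grid in any dimension $d\ge2$, with $M\gg N^2$ polynomial in $N$ and sufficiently large buffers. We show that noise creates checkerboard domains from smooth data, and that the network then follows the new PDE whatever the walls between the domains do. The PDE solution is assumed positive and regular. It may cross the critical load, provided that the boundary of the congested region is nondegenerate and does not advance. One consequence is that removing the noise first gives the wrong answer: it can predict that a backlog shrinks when, for $M=N^3$, the backlog grows.

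Section IV treats the linear rule behind (1), with $M\ge N^5$ and an initial checkerboard perturbation whose size tends to zero. For $1/3<z<1/2$ the limit is

$$\dot z=\nabla\cdot\left[(1-z)(1-2z)^2(7-10z)\nabla z+4c\,(1-z)^2(1-2z)^3\right].\tag{2}$$

For $1/2<z<1$ and no arrivals, the network freezes forever.

Even and odd activity patterns are familiar in single-hop carrier-sense grids [4], and asymmetric fluid states occur in a spatial Aloha model on a four-cycle [5]. Our energy resembles those used for ordering in alloys [6]. Related limit theorems concern the one-dimensional Cahn–Hilliard equation with energetically prepared data [7], one-dimensional forward-backward lattice equations [8], and reversible Ginzburg–Landau dynamics with phase transitions [9]. Here the initial state is unstable, the mobility depends on the local pattern, and no invariant measure is used. We borrow the idea that amplified noise produces large domains from [10], [11], the relative energy method from [12], [13], and the use of corrected approximate solutions from [14]. We know of no earlier derivation of the congested limit of this network.

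## II. Checkerboard States of a Uniformly Loaded Network

### A. Network Model

Let $N$ be even and $d\ge2$. Node $u\in(\mathbb Z/N\mathbb Z)^d$ sits at the point $u/N$ of the torus $\mathcal D=(\mathbb R/\mathbb Z)^d$. Write $u\sim v$ for neighbors, and let $\chi_u=(-1)^{u_1+\dots+u_d}$. Distances between nodes are graph distances.

At slot $k$, node $u$ holds $X_N(k,u)\le BM$ messages, where $B$ is a fixed positive integer. Put $x_u(k)=X_N(k,u)/M$ and $b=1/(2d)$. Fix smooth functions $c:\mathcal D\to\mathbb R^d$ and $g,\kappa:\mathcal D\to[0,\infty)$. A slot proceeds as follows, with all choices independent.

1. Node $u$ transmits with probability $W(x_u)$. It addresses its neighbor $v$ with probability $P(u,v)=b-c(u/N)\cdot(v-u)/(2N)$.
2. The transmission succeeds if $v$ and all other neighbors of $v$ are silent. The message then leaves $u$. It is delivered and removed with probability $\kappa(u/N)/N^2$, and otherwise joins the queue of $v$.
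3. A new message arrives at $u$ with probability $g(u/N)/N^2$. Messages in excess of $BM$ are then discarded.

The transmission and collision rules are those of [1]. We use a periodic grid with distributed delivery in place of boundary sinks, Bernoulli arrivals in place of Poisson arrivals, and constant $b$.

The *linear rule* is $W(x)=x$ with $B=1$. The *exponential rule* is $W(x)=1-e^{-x}$. It arises when each queued message requests the channel with probability $1-e^{-1/M}$.

Define

$$\pi_u=(1-W(x_u))\prod_{w\sim u}(1-W(x_w)),\qquad \psi_u=\frac{W(x_u)}{(1-W(x_u))\pi_u},\qquad \sigma_{uv}=\pi_u\pi_v .$$

The probability of a successful transmission from $u$ to $v$ is $r_{uv}=P(u,v)\sigma_{uv}\psi_u$. Hence

$$x(k+1)=x(k)+M^{-1}\left[f(x(k))+\xi(k)-\ell(k)\right],\tag{3}$$

where $\xi(k)$ is a bounded martingale difference, $\ell(k)$ counts discarded messages, and

$$f_u(x)=\sum_{v\sim u}\left[\left(1-\frac{\kappa(v/N)}{N^2}\right)r_{vu}-r_{uv}\right]+\frac{g(u/N)}{N^2}.$$

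We use a fast time $\tau=k/M$ and a slow time $t_k=k/(MN^2)$.

### B. The Uniformly Loaded Network

Let $f^0$ denote $f$ with $c=g=\kappa=0$, so that $f^0_u=b\sum_{v\sim u}\sigma_{uv}(\psi_v-\psi_u)$. Consider a checkerboard $x_u=z+\chi_um$. Put $\nu=2d-2$ and $W_\pm=W(z\pm m)$. Then $f^0_u=\chi_u\phi(z,m)$, so the mean dynamics keeps $z$ fixed and reduces to

$$\frac{dm}{d\tau}=\phi(z,m):=(1-W_+)(1-W_-)\left[W_-(1-W_-)^\nu-W_+(1-W_+)^\nu\right].\tag{4}$$

The function $W(1-W)^\nu$ peaks at $W=1/(2d-1)$. Define $z_c$ by $W(z_c)=1/(2d-1)$. For $z>z_c$ the state $m=0$ is unstable, and a small positive $m$ grows to the first positive zero $m_*(z)$ of $\phi(z,\cdot)$. For $z\le z_c$ set $m_*(z)=0$.

Provided $W_+<1$, the quantities $\psi_u$ and $\sigma_{uv}$ are constant on the checkerboard $z+\chi m_*(z)$. Call their values $\Psi(z)$ and $\Gamma(z)$. This suggests the PDE

$$\dot z=\nabla\cdot J+g-\kappa\,\Gamma(z)\Psi(z),\qquad J=\Gamma(z)\left[b\nabla\Psi(z)+c\,\Psi(z)\right].\tag{5}$$

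Evaluating $\psi$ and $\sigma$ at $m=0$ instead gives the model of [1].

The example leaves two difficulties. The uniform state is stationary for (4), so the order has to come from a perturbation. Also, different regions may choose different signs of $m$, and the walls between them are not small perturbations of either checkerboard.

## III. Continuum Limits of Congested Networks

### A. General Setting

This section concerns the exponential rule. Here $z_c=\log(1+1/\nu)$ and $\Gamma(z)=e^{-(4d+2)z}$. For $z>z_c$, solving $\phi=0$ shows that $m_*=m_*(z)$ is determined by

$$e^z=\frac{\sinh((\nu+1)m_*)}{\sinh(\nu m_*)}.\tag{6}$$

Substitution gives

$$\Psi(z)=e^{(2d+2)z}\times\begin{cases}1-e^{-z},&z\le z_c,\\[2pt] \sinh m_*/\sinh((\nu+1)m_*),&z>z_c.\end{cases}\tag{7}$$

Fix $T>0$. We make the following assumptions.

- **(A1)** The function $z$ is positive and Lipschitz on $[0,T]\times\mathcal D$, the gradient $\nabla\Psi(z)$ is continuous, and (5) holds in distributions. The buffer satisfies $\max\Psi(z)<e^{2B}-e^B$.
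- **(A2)** The profile $z_0=z(0,\cdot)$ is smooth on $\{z_0>z_c\}$, and $X_N(0,u)=\lfloor Mz_0(u/N)\rfloor$.
- **(A3)** For some $\delta_0>0$, on the set $\{|z-z_c|\le\delta_0\}$ we have $\nabla\Psi(z)\ne0$ everywhere and $\dot z\le0$ almost everywhere.
- **(A4)** $M/N^2\to\infty$, and $M\le N^p$ for some fixed $p$.

Assumption (A3) is vacuous when $z>z_c$ throughout. For example, let $z_0>z_c$ be any smooth profile and let $c=g=\kappa=0$. Classical parabolic theory and the maximum principle then give (A1)–(A3) for every $T$, once $B$ is large enough.

Below, $C$ and $c_0$ denote large and small positive constants that do not depend on $N$ or $M$ and may change between lines. We write $L=\log N$.

Define $V$ and $\omega$ by

$$V'(x)=\log(1-e^{-x})+2x,\quad V(0)=0,\qquad \omega(x)=V'(x)-2dx.$$

For a configuration $y$, let $\rho_u=\frac12\left(y_u+b\sum_{v\sim u}y_v\right)$ be its local mean. Then

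$$\begin{aligned}\log\psi_u&=V'(y_u)+\sum_{v\sim u}y_v=\omega(y_u)+4d\rho_u,\\ -\log\sigma_{uv}&=4d(\rho_u+\rho_v)-(2d-1)(y_u+y_v).\end{aligned}\tag{8}$$

We measure disorder by the edge energy

$$G(z;\alpha,\beta)=\tfrac12[V(\alpha)+V(\beta)]+d\alpha\beta-\tfrac12(\alpha+\beta)\log\Psi(z)-\gamma(z),$$

where $\gamma(z)$ is chosen to make the minimum over $\alpha,\beta\ge0$ equal to zero. The energy of node $u$ at time $t$ is

$$E_u(y)=b\sum_{v\sim u}G(z_u;y_u,y_v),\qquad z_u=z(t,u/N).$$

We call the points $(z\pm m_*(z),z\mp m_*(z))$ the *wells*. The buffer condition in (A1) says that $\log\Psi(z)<V'(B)$. It implies $z+m_*(z)<B$ and

$$G_\alpha(z;\alpha,\beta)>0\quad\text{for }\alpha\ge B.\tag{9}$$

The first lemma shows that small energy means local checkerboard order.

**Lemma 1.**

(a) The function $\log\Psi$ is continuous, and is smooth with positive derivative on each of $(0,z_c]$ and $[z_c,\infty)$.

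(b) The zeros of $G(z;\cdot,\cdot)$ are the wells. Every critical point with $\alpha\ne\beta$ is a well.

(c) Let $z$ range over a compact subset of $(0,\infty)$, and let $\alpha,\beta\in[0,B+1]$. Then $(\frac{\alpha+\beta}2-z)^2\le CG$. If the compact set excludes $z_c$, the squared distance from $(\alpha,\beta)$ to the nearest well is at most $CG$.

*Proof.* Part (a) is clear below $z_c$. Above $z_c$, use $m=m_*$ as parameter, and let $F(x)=x\coth x$, which is convex and increasing. By (6) and (7),

$$m\frac{dz}{dm}=F((\nu+1)m)-F(\nu m)>0,$$

$$m\frac{d\log\Psi}{dm}=F(m)+(\nu+3)F((\nu+1)m)-(\nu+4)F(\nu m).$$

The second expression is positive by Jensen's inequality, because $(\nu+2)^2/(\nu+4)>\nu$. Near $m=0$, both $z$ and $\log\Psi$ are analytic in $m^2$, with positive first coefficients $(2\nu+1)/6$ and $(\nu^2+7\nu+4)/6$. This proves (a).

Write $\alpha=\rho+m$ and $\beta=\rho-m$, and let $H(\rho,m)=\frac12[V(\alpha)+V(\beta)]+d\alpha\beta$. Then

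$$H_m=\tfrac12[\omega(\alpha)-\omega(\beta)]=\frac m2\int_{-1}^1\omega'(\rho+mr)\,dr .$$

The function $\omega'(x)=(e^x-1)^{-1}-\nu$ is decreasing and strictly convex, and it vanishes at $z_c$. The integral therefore has positive derivative in $m\in(0,\rho)$, and it tends to $+\infty$ as $m\to\rho$. Thus $H(\rho,\cdot)$ is minimized exactly at $\pm m_*(\rho)$ and has no other nonzero critical point. Moreover $H_{mm}>0$ at these minima unless $\rho=z_c$.

The minimum value has derivative $\omega(\rho+m_*)+4d\rho=\log\Psi(\rho)$. By (a), it is strongly convex in $\rho$ on bounded intervals. This gives (b) and the first bound in (c). It also shows that the Hessian of $G$ at a well is positive definite when $z\ne z_c$. Compactness gives the second bound. ∎

Let $Z$ be the inverse function of $\log\Psi$. The next lemma compares any local equilibrium with the checkerboard having the same $\psi$. We need it near $z_c$, where the wells degenerate.

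**Lemma 2.** Let $I\subset(0,\infty)$ be compact and let $\eta>0$. There is $R$ with the following property. If $y\in[0,B+1]^{\mathbb Z^d}$, $\psi_u\in I$, and $|\psi_v-\psi_w|\le1/R$ for all neighbors $v,w$ within distance $R$ of $u$, then

$$\rho_u\le Z(\log\psi_u)+\eta .$$

*Proof.* By compactness in the product topology, it suffices to prove $\rho_u\le z'$ when $\psi\equiv\Psi(z')$ on $\mathbb Z^d$. Put $z_\pm=z'\pm m_*(z')$ and

$$S(x)=(V')^{-1}(\log\Psi(z')-2dx).$$

This map is continuous, bounded, and decreasing on $[0,\infty)$, and it exchanges $z_+$ and $z_-$. By (8), $\sup y\le S(\inf y)$ and $\inf y\ge S(\sup y)$. Hence the iterates of $S\circ S$ starting from $\sup y$ increase to a fixed point $\alpha$ of $S\circ S$.

The pair $(\alpha,S(\alpha))$ is a critical point of $G(z';\cdot,\cdot)$. Either it is a well, or $\alpha$ is the unique fixed point of $S$, which lies in $[z_-,z_+]$. In both cases $\sup y\le z_+$, and then $\inf y\ge z_-$.

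Since $\omega$ is concave and $\omega(z_+)=\omega(z_-)$, we get $\omega(y_u)\ge\omega(z_+)$. The identity $\omega(y_u)+4d\rho_u=\omega(z_+)+4dz'$ now gives $\rho_u\le z'$. ∎

### B. Convergence to the Checkerboard

Initially the energy per node is of order one in the congested region. We show that it becomes small within a vanishing slow time. The following estimate lets us argue locally.

**Lemma 3.** Let $U$ be a ball of radius $R$, and let $U'$ be the concentric ball of radius $R/2$. Fix $B'<B$. For $k_1\le k\le k_1+M\tau$, let $\tilde x(k)$ take values in $[-1,B+1]$, and suppose that on $U$ we have $\tilde x(k)\le B'$ and

$$\Big|\tilde x(k)-x(k_1)-M^{-1}\sum_{l=k_1}^{k-1}[f(\tilde x(l))+\xi(l)]\Big|\le\delta .$$

Then, for large $M$, $|x(k)-\tilde x(k)|\le Ce^{C\tau}(\delta+e^{-R/2})$ on $U'$.

*Proof.* A discard at $u$ requires $x_u\ge B-2/M$, so $\ell_u\le C|x_u-\tilde x_u|$ on $U$. The map $f$ is Lipschitz on bounded sets and has range two. Apply Gronwall's inequality to $\max_ue^{-\operatorname{dist}(u,U')}|x_u-\tilde x_u|$. Nodes outside $U$ contribute at most $Ce^{-R/2}$ to this maximum. ∎

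For $z_0(s)>z_c$, let $\lambda(s)=\phi_m(z_0(s),0)>0$. Given $\eta>0$, define

$$\tau_1(s)=\lambda^{-1}\log\left(M^{1/2}L^{d/4-4\eta}\right),\qquad \tau_2(s)=\tau_1(s)+6\eta\lambda^{-1}\log L .$$

By (A4), both times are of order $L$. The next lemma shows that a node at $s$ is ordered at time $\tau_2(s)$.

**Lemma 4.** Assume (A1)–(A4), and let $\mathcal K\subset\{z_0>z_c\}$ be compact. If $\eta$ is small enough, then $\mathbb E\,E_u(x(k))\to0$, uniformly over $u/N\in\mathcal K$ and $0\le k/M-\tau_2(u/N)\le2$.

*Proof.* Take any sequence of nodes $u_0$ with $u_0/N\in\mathcal K$, and put $z_*=z_0(u_0/N)$. Times are rounded to slots, and $\|\cdot\|$ is the maximum norm. Let $U$ be the ball about $u_0$ of radius $C_1L$, where $C_1$ is a large constant.

*Step 1: A smooth background.* Replace $z_0$ by a smooth function with values in $(0,B)$ that agrees with it near $\mathcal K$. The formula for $f$ also acts on functions on $\mathcal D$. It is smooth in the parameter $1/N$ and vanishes when that parameter is zero. Hence $Nf$ is bounded and Lipschitz from bounded subsets of $C^{j+1}$ to $C^j$, uniformly in $N$.

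Consider the Picard iterates

$$\tilde z^{\,0}=z_0,\qquad \tilde z^{\,i+1}(k)=z_0+M^{-1}\sum_{l<k}f(\tilde z^{\,i}(l)).$$

For $\tau\le CL$, induction gives $\tilde z^{\,i+1}-\tilde z^{\,i}=O((L/N)^{i+1})$ in every $C^j$. A sufficiently high iterate $\tilde z$ therefore satisfies $\tilde z=z_0+O(L/N)$ and solves the summed mean recursion with error at most $N^{-C_1}$.

Define $\varepsilon(0)=1_U(x(0)-z_0)$ and

$$\varepsilon(k+1)=\varepsilon(k)+M^{-1}[F(k,\varepsilon(k))+1_U\xi(k)],$$

where $F=f(\tilde z+\varepsilon)-f(\tilde z)$ on $U$ and $F=f^0(z_*+\varepsilon)$ elsewhere. For $\|\varepsilon\|\le1$,

$$F(k,\varepsilon)=f^0(z_*+\varepsilon)+O(L\|\varepsilon\|/N).\tag{10}$$

By Lemma 3, for $C_1$ large, $x=\tilde z+\varepsilon+O(1/N)$ on $U'$ up to time $\tau_1$, as long as $\|\varepsilon\|$ stays small.

*Step 2: Linear growth.* Let $\mathsf N$ be the adjacency matrix and $A=Df^0(z_*)$. By (8),

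$$\chi A\chi=b\,W(1-W)^{2d}\,(\mathsf N+2d)(\mathsf N-V''),$$

with $W$ and $V''$ evaluated at $z_*$. Since $V''(z_*)<2d$, the off-diagonal entries are nonnegative, and those between neighbors are positive. The row sums equal $\lambda$. Thus

$$I+A/M=(1+\lambda/M)\,\chi K\chi,$$

where $K$ is a symmetric random walk kernel with jump probabilities of order $1/M$. For $\tau=k/M\le CL$, Plancherel's formula shows that a row of $K^k$ has squared $\ell^2$ norm of order $(1+\tau)^{-d/2}$. Its lattice gradient $\nabla_N$ has squared norm $O((1+\tau)^{-d/2-1})$.

Put

$$\zeta(k)=M^{-1}\sum_{l<k}(I+A/M)^{k-1-l}1_U\xi(l),\qquad a(\tau)=\frac{e^{\lambda\tau}}{M^{1/2}(1+\tau)^{d/4}} .$$

Then $a(\tau_1)\asymp L^{-4\eta}$, and $a\le Ca(\tau_1)$ on $[0,\tau_1]$.

Given the past, the $\xi_u(l)$ are bounded and centered, with finite range of dependence. The Hölder and Hoeffding inequalities show that $\sum_u\varphi_u\xi_u(l)$ is conditionally sub-Gaussian with variance parameter $C\sum_u\varphi_u^2$. Hence each $\zeta_u(k)$ is sub-Gaussian with parameter at most $Ca^2$, and these parameters sum over $u$ to at most $C|U|a^2$. It follows that $\mathbb E\|\zeta\|^n\le C_n|U|a^n$ for every $n\ge2$. The same bound holds for $(1+\tau)^{1/2}\nabla_N(\chi\zeta)$.

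Apply Markov's inequality with large $n$ and threshold $L^{\eta/2}a$ at integer values of $\tau$. Between these times use Gronwall's inequality: by Azuma's inequality, with probability tending to one, all partial sums of $1_U\xi/M$ within these unit intervals are at most $L^{\eta/2}M^{-1/2}$. We conclude that, with probability tending to one,

$$\|\zeta\|+(1+\tau)^{1/2}\|\nabla_N(\chi\zeta)\|\le L^\eta a(\tau)\quad\text{for all }\tau\le\tau_1.\tag{11}$$

*Step 3: The nonlinear error.* Work on the event (11). The matrix $(I+A/M)^k$ has norm at most $e^{\lambda\tau}$. By (10) and Duhamel's formula,

$$\|\varepsilon-\zeta\|(\tau)\le\frac{e^{\lambda\tau}}M+C\int_0^\tau e^{\lambda(\tau-\tau')}\left(\|\varepsilon\|+\frac LN\right)\|\varepsilon\|\,d\tau' .$$

As long as $\|\varepsilon\|\le2L^\eta a$, the right side is at most $CL^{2\eta}a^2+L^CN^{-1}a$, which is $o(L^\eta a)$. By induction on the slot, the bound $\|\varepsilon\|\le2L^\eta a$ holds up to $\tau_1$.

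For a lattice vector $v$ of length two, let $\partial_v\varepsilon=\varepsilon_{\cdot+v}-\varepsilon$. Since $f^0$ commutes with translations, $\partial_v(\varepsilon-\zeta)$ obeys the same inequality, up to a constant, with $\|\varepsilon\|^2$ replaced by $\|\varepsilon\|\|\partial_v\varepsilon\|$. The same induction gives $\|\partial_v\varepsilon\|\le3L^\eta a(1+\tau)^{-1/2}$. At time $\tau_1$ we therefore have

$$\|\varepsilon\|\le CL^{-3\eta},\qquad\|\varepsilon-\zeta\|\le CL^{-6\eta},\qquad\|\partial_v\varepsilon\|\le L^{-1/2}.\tag{12}$$

In particular, $x=z_*+o(1)$ on $U'$ up to time $\tau_1$.

*Step 4: The amplitude is not too small.* Consider one slot at the constant state $z_*$, with $c=g=\kappa=0$. We claim that if $\chi\varphi$ has constant sign, then

$$\operatorname{Var}\sum_u\varphi_u\xi_u\ge c_0\sum_u\varphi_u^2.\tag{13}$$

By coloring the grid, choose a set of nodes at mutual distance at least three that carries a fixed fraction of $\sum\varphi_u^2$. Condition on the decisions of all other nodes. With probability at least $c_0$, all other nodes within distance two of a chosen node $u$ are silent. The decision of $u$ then affects no other transmission. It contributes zero if $u$ is silent, and otherwise contributes some $\varphi_v-\varphi_u$, of modulus at least $|\varphi_u|$. These contributions are conditionally independent of each other and of the rest of the sum, which proves (13).

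At time $\tau_1$, the variable $\zeta_{u_0}$ is a sum of martingale differences bounded by $Ce^{\lambda\tau_1}/M=o(a(\tau_1))$. Their coefficients have the sign pattern required in (13). The conditional covariance of $\xi$ is a local Lipschitz function of the state. On $U'$ the state is $z_*+o(1)$, and for large $C_1$ the walk $K$ has mass $O(1/N)$ outside $U'$ or near its boundary. The conditional variances therefore sum to $(1+o(1))v_N$ in probability, where $v_N$ is deterministic and $v_N\asymp a(\tau_1)^2$.

We use the martingale central limit theorem [15, Cor. 3.1]: if the increments are uniformly $o(1)$ and the sum of their conditional variances tends to one in probability, their sum is asymptotically standard normal. It applies to $\zeta_{u_0}/\sqrt{v_N}$. Hence $|\zeta_{u_0}|\ge L^{-5\eta}$ with probability tending to one.

*Step 5: Saturation.* Take $\eta<1/12$. By (11) and (12), on the ball of radius $L^{1/4}$ about $u_0$, the state at time $\tau_1$ is within $CL^{-1/4}$ of a checkerboard $z'+\chi m'$, where

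$$z'=z_*+o(1),\qquad \tfrac12L^{-5\eta}\le|m'|=o(1).$$

Evolve this checkerboard by (4). Its amplitude grows at rate $\lambda+o(1)$ while small, and increases to $m_*(z')$. After time $6\eta\lambda^{-1}\log L$ it equals $m_*(z_*)+o(1)$.

During this time the partial sums of $\xi/M$ are at most $M^{-1/3}$ with probability tending to one, and $f-f^0=O(1/N)$. Lemma 3 bounds the distance between the chain and the evolved checkerboard near $u_0$ by $CL^{C\eta-1/4}$, where the constant in the exponent does not depend on $\eta$. For small $\eta$ this tends to zero. Since $G$ is bounded and continuous and vanishes at the wells, the lemma follows. ∎

Step 4 also shows that a node orders with each of the two signs with probability tending to $1/2$. Different nodes order at different times, so we still need a common time. Let $k_0=\lceil ML^2\rceil$.

**Corollary 1.** Under (A1)–(A4), $N^{-d}\sum_u\mathbb E\,E_u(x(k_0))\to0$.

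*Proof.* Evaluate $E_u$ at $y=x+1/N$, and freeze $z_u$ at $z_0(u/N)$. For $k\le k_0$ this changes $E_u$ by $o(1)$ uniformly. Choose smooth cutoffs $\vartheta^\pm$ with values in $[0,1]$, compactly supported in $\{\pm(z_0-z_c)>0\}$, and set

$$\vartheta(k,s)=\vartheta^-(s)+\vartheta^+(s)\min\{1,(k/M-\tau_2(s))_+\}.$$

Its values at neighboring nodes differ by $O(L/N)$. The partial derivative of $\sum_w\vartheta_wE_w$ with respect to $y_u$ is

$$b\sum_{v\sim u}\left[\vartheta_uG_\alpha(z_u;y_u,y_v)+\vartheta_vG_\alpha(z_v;y_u,y_v)\right]=\vartheta_u\log\frac{\psi_u}{\Psi(z_u)}+O(L^2/N).$$

The second derivatives are $O(N)$. By (9), discards do not increase the sum. Since $f(x)=f^0(y)+O(1/N)$, summation by parts shows that the derivative along $f(x)$ is

$$-b\sum_{\text{edges }uv}\vartheta_u\sigma_{uv}(\psi_u-\psi_v)\log(\psi_u/\psi_v)+O(N^{d-1}L^2).$$

The first term is nonpositive. With the weights held fixed, one slot therefore raises the expectation of $N^{-d}\sum\vartheta_uE_u$ by at most $CL^2/(NM)$. Over $k_0$ slots this totals $O(L^4/N)$.

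The initial value is $o(1)$. The growth of the weights contributes $o(1)$ by Lemma 4. Finally, $E_u$ is bounded and $\{z_0=z_c\}$ is a null set by (A3), so we may let $\vartheta^-+\vartheta^+$ increase to one almost everywhere. ∎

### C. Convergence to the PDE

We now show that the energy stays small on the slow time scale. Both checkerboards have zero energy, so we never need to locate the walls.

Let $\delta_N=1/(N\sqrt M)$. By (A4), $N^2\delta_N\to0$ and $M\delta_N\to\infty$. In this subsection $\psi,\sigma,\rho$, and $E$ are evaluated at $y=x(k)+\delta_N$. We extend grid functions to $\mathcal D$ as constants on the cubes of side $1/N$ centered at the nodes. Integrals without limits are over $\mathcal D$.

Put $\mu=\log\Psi(z)$, and let $\bar\mu_u$ be its average over the cube of $u$ at time $t_k$. Define

$$h_u=\psi_ue^{-\bar\mu_u},\qquad D_{uv}=(h_u-h_v)\log\frac{h_u}{h_v},\qquad \mathcal I=N^{2-d}\sum_{\text{edges}}D_{uv},$$

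$$\mathcal E_k=N^{-d}\Big[\sum_uV(y_u)+\sum_{\text{edges}}y_uy_v\Big]-\int[y\mu+\gamma(z)]\Big|_{t=t_k}.$$

Then $\mathcal E_k=\int E+O(1/N)$ and $N^d\,\partial\mathcal E_k/\partial y_u=\log h_u$. Also $h_u\asymp y_u$, so $c_0\delta_N\le h_u\le C$. Consequently

$$(h_u-h_v)^2\le CD_{uv},\qquad \delta_N\log^2\frac{h_u}{h_v}\le CD_{uv},\qquad \frac{h_v}{h_u}\le2+\frac{CD_{uv}}{\delta_N}.\tag{14}$$

For neighbors $u,v$ we also have

$$(\rho_u-z_u)^2+(\sigma_{uv}-\Gamma(z_u))^2+(h_u-1)^2\le C(E_u+E_v+N^{-2}).\tag{15}$$

The first two terms are bounded by Lemma 1(c) and (8). For the third, note that

$$\log h_u=2b\sum_{v\sim u}G_\alpha(z_u;y_u,y_v)+O(1/N).\tag{16}$$

Near the wells $G$ is smooth and nonnegative, so $G_\alpha^2\le CG$. Away from them $E_u\ge c_0$ and $h_u$ is bounded. In particular, (15) is uniform across $z_c$.

The next lemma gives the energy balance. Here and below, $o(1)$ is deterministic and uniform in the state and the slot.

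**Lemma 5.** Under (A1) and (A4),

$$\mathbb E[\mathcal E_{k+1}-\mathcal E_k\mid x(k)]\le\int_{t_k}^{t_{k+1}}\left[-c_0\mathcal I+C\mathcal E_k+\mathcal R(t)+o(1)\right]dt,$$

where

$$\mathcal R(t)=\int\dot\mu\left[Z'(\mu)(h-1)-(y-z)\right].$$

*Proof.* We update the state first and the time second. By (9), discards lower the energy, so we omit them.

The probability that $y_u$ changes is at most $C(h_u+\sum_{v\sim u}h_v+N^{-2})$, and $V''\le C/h_u$ along its jump. By (14), the second-order Taylor terms, divided by $t_{k+1}-t_k$, are at most

$$CN^2/M+C(1+\mathcal I)/(M\delta_N)=o(1)(1+\mathcal I).$$

The first-order term, divided in the same way, is

$$N^{2-d}\sum_{u}\sum_{v\sim u}\Big(1-\frac{\kappa_u}{N^2}\Big)r_{uv}\log\frac{h_v}{h_u}+N^{-d}\sum_u\Big(g_u-\kappa_u\sum_{v\sim u}r_{uv}\Big)\log h_u,\tag{17}$$

where $g_u=g(u/N)$ and $\kappa_u=\kappa(u/N)$. Replacing $r_{uv}(x)$ by $r_{uv}(y)$ changes it by $O(\delta_N)$. By (14), this changes (17) by $o(1)(1+\mathcal I)$.

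Write $(1-\kappa_u/N^2)r_{uv}(y)=\hat r_{uv}h_u$, so that $\hat r_{uv}\ge c_0$. We have

$$h_u\log(h_v/h_u)=h_v-h_u-R_{uv},\qquad R_{uv}\ge0,\quad R_{uv}+R_{vu}=D_{uv}.$$

The first sum in (17) is therefore at most

$$-c_0\mathcal I+N^{2-d}\sum_{\text{edges}}(\hat r_{uv}-\hat r_{vu})(h_v-h_u).$$

Suppose that $v-u$ is the $j$th unit vector. By (A1) and (15),

$$N(\hat r_{uv}-\hat r_{vu})=-\sigma_{uv}[b\,\partial_j\Psi(z)+c_j\Psi(z)]+o(1)=-\bar J_{uv}+O\big(\sqrt{E_u+E_v}\big)+o(1).$$

Here $\bar J_{uv}$ is the average of $J_j$ over the common face of the two cubes, at any $t\in[t_k,t_{k+1}]$. For almost every $t$, the continuous field $J$ has bounded divergence, so the divergence theorem applies on each cube. Using (14) and Young's inequality, we bound the first sum in (17) by

$$-c_0\mathcal I+C\mathcal E_k+\int(h-1)\nabla\cdot J+o(1).$$

For the second sum use $\log h\le h-1$ and $-h\log h\le-(h-1)$. By (15), it is at most

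$$\int(h-1)(g-\kappa\Gamma\Psi)+C\mathcal E_k+o(1).$$

By (5), the two integrals add up to $\int(h-1)\dot z=\int\dot\mu Z'(\mu)(h-1)$.

Finally, $d\gamma/d\mu=-z$, because $\gamma$ is a minimum attained at $(\alpha+\beta)/2=z$. The time update thus contributes at rate $-\int\dot\mu(y-z)+o(1)$. ∎

The remainder $\mathcal R$ looks linear in the deviations. The following lemma bounds it by quadratic quantities.

**Lemma 6.** Assume (A1), (A3), and (A4). For every $\eta>0$,

$$\mathcal R(t)\le\eta\,\mathcal I+C_\eta\mathcal E_k+\varrho_N(t)$$

for almost every $t\in[t_k,t_{k+1}]$, where $\varrho_N\ge0$ is deterministic and $\int_0^T\varrho_N\,dt\to0$.

*Proof.* Call an error *negligible* if it is bounded by such a $\varrho_N(t)$ plus $o(1)\mathcal I$. Translations are continuous in $L^1([0,T]\times\mathcal D)$. In an integral against a fixed bounded weight, we may therefore shift a bounded grid function by one lattice step with negligible error. In particular, we may replace $y$ by $\rho$ in $\mathcal R$. Put $\theta=h-1$, and split $\mathcal D$ into two parts.

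*The part $|z-z_c|\ge\delta_0$.* All integrals in this part carry the weight $\dot\mu\,1\{|z-z_c|\ge\delta_0\}$. Let $\varphi=\varphi_z$ be the affine function satisfying

$$\varphi(z\pm m_*)=\frac{d}{d\mu}(z\pm m_*),$$

taken to be constant when $z<z_c$. Its coefficients are bounded, and $\varphi(z)=Z'(\mu)$. We evaluate the integral of $\varphi(y_u)\theta_u$ in two ways.

First, shifting replaces this function by $b\sum_{v\sim u}\varphi(y_v)\theta_v$. Replacing $\theta_v$ by $\theta_u$ costs $O(\sqrt{\mathcal I}/N)$, which is negligible. Averaging with the original expression gives

$$\varphi(\rho_u)\theta_u=Z'(\mu)\theta_u+O(|\rho_u-z||\theta_u|).$$

Second, let $\hat G$ be $G_\alpha$ truncated to $[-1,1]$. By (16),

$$\theta_u=2b\sum_{v\sim u}\hat G(y_u,y_v)+O(E_u+1/N).$$

Shifting lets us exchange the two ends of each edge. We may thus replace $\varphi(y_u)\theta_u$ by $b\sum_{v\sim u}\Phi(y_u,y_v)+O(E_u)$, where

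$$\Phi(\alpha,\beta)=\varphi(\alpha)\hat G(\alpha,\beta)+\varphi(\beta)\hat G(\beta,\alpha).$$

At each well $\Phi=0$. Differentiating $G_\alpha=G_\beta=0$ with respect to $\mu$ along the wells shows that the gradient of $\Phi$ there is $(\frac12,\frac12)$. By Lemma 1(c),

$$\Phi(\alpha,\beta)=\tfrac12(\alpha+\beta)-z+O(G).$$

Compare the two evaluations and use (15). The integrals of $Z'(\mu)\theta$ and $\rho-z$ agree up to $O(\int E)$ and a negligible error.

*The part $|z-z_c|<\delta_0$.* Here $\dot\mu\le0$, so the integrand is $|\dot\mu|[\rho-z-Z'(\mu)\theta]$. Where $|\theta|>1/2$, it is at most $C\theta^2$. Elsewhere we apply Lemma 2 with tolerance $\eta'$. Since

$$N^{-d}\sum_{\text{edges}}(\psi_u-\psi_v)^2\le C(1+\mathcal I)/N^2,$$

its hypothesis fails on a set of measure at most $C_{\eta'}(1+\mathcal I)/N^2$. Let $\eta'\to0$ slowly with $N$. Up to a negligible error, the integrand is then at most

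$$|\dot\mu|\left[Z(\mu+\log h)-Z(\mu)-Z'(\mu)\theta\right]\le C\theta^2+C|\theta|\,1\{|\mu-\mu_c|\le2|\theta|\},$$

where $\mu_c=\log\Psi(z_c)$. The last inequality uses Lemma 1(a).

By (A3), finitely many space-time boxes cover $\{|z-z_c|\le\delta_0\}$, on each of which some $|\partial_j\mu|$ is at least $c_0$. Along a line in direction $j$, the integral of the indicator term within the box is at most $C\max\theta^2$, the maximum being taken over the line. On that line,

$$\max\theta^2\le N^{-1}\sum_u\theta_u^2+\sum_{\text{edges}}|\theta_u^2-\theta_v^2|.$$

Averaging over lines and using (14) gives the bound $C\int\theta^2+C(\mathcal I\int\theta^2)^{1/2}$. Young's inequality and (15) complete the estimate. ∎

Combining the two stages gives the main result.

**Theorem 1.** Consider the exponential rule on the periodic grid in dimension $d\ge2$, and assume (A1)–(A4). With $z_u=z(t_k,u/N)$,

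$$\max_{k_0\le k\le TMN^2}\ \frac1{N^d}\sum_{\text{edges }uv}\left(\left|\frac{x_u(k)+x_v(k)}2-z_u\right|+\left|\frac{|x_u(k)-x_v(k)|}2-m_*(z_u)\right|\right)\longrightarrow0$$

in probability as $N\to\infty$.

*Proof.* Choose $\eta$ in Lemma 6 smaller than the constant $c_0$ in Lemma 5, and absorb the $o(1)$ terms into $\varrho_N$. For a large constant $C_2$, the process

$$e^{-C_2t_k}\left(\mathcal E_k+\frac{C_2}N+\int_{t_k}^T\varrho_N\,dt\right)$$

is then a nonnegative supermartingale. Its expectation at $k_0$ tends to zero by Corollary 1 and the uniform continuity of $G$. The maximal inequality gives $\max_{k_0\le k\le TMN^2}\int E\to0$ in probability.

The wells depend continuously on $z$. By Lemma 1(b) and compactness, for every $\eta>0$ the distance from $(\alpha,\beta)$ to the wells is at most $\eta+C_\eta G$. The conclusion follows. ∎

Thus, after a slow time of order $(\log N/N)^2$, neighboring queues are close to $z\pm m_*(z)$ on all but a vanishing fraction of the edges, and their mean solves (5).

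The product $\Gamma\Psi$ is the number of successful transmissions per node per slot. For $z>z_c$, (7) gives

$$\Gamma(z)\Psi(z)<\frac{e^{-2dz}}{2d-1}<e^{-2dz}(1-e^{-z}),$$

and the last expression is the throughput of the uniform state. Take $c=0$, constant $z_0>z_c$, large $B$, and constant $g,\kappa$ with $g/\kappa$ strictly between the two throughputs at $z_0$. If $M\to\infty$ with $N$ fixed, the chain follows its mean dynamics, which stays uniform, and the backlog initially decreases. If $M=N^3$, Theorem 1 shows that it initially increases. Some upper bound on $M$ is therefore necessary in (A4).

## IV. Application to the Linear Transmission Rule

We now take $W(x)=x$, $B=1$, and $d=2$. For this rule $\log\psi$ is not the gradient of an energy, so the method of Section III does not control walls. We select one checkerboard by a vanishing perturbation. Throughout this section $z_0$ is smooth and

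$$X_N(0,u)=\left\lfloor M\left(z_0(u/N)+N^{-\eta}\chi_u\right)\right\rfloor,\qquad M\ge N^5.\tag{18}$$

Constants do not depend on $\eta\in(0,1)$ once $N$ is large. Equation (4) becomes

$$\phi(z,m)=2m\left[(1-z)^2-m^2\right]\left[(3z-1)(1-z)-m^2\right].\tag{19}$$

### A. Continuum Model Between Densities 1/3 and 1/2

Let $1/3<z<1/2$ and $q=1-2z$. By (19), $m_*=\sqrt{(3z-1)(1-z)}$, and $\phi_m(z,m_*)<0$. The values $\alpha,\beta=z\pm m_*$ satisfy $\alpha+\beta=1-q$ and $\alpha\beta=q^2$. It follows that

$$\Psi=q^{-2}(1+q)^{-3},\qquad\Gamma=q^5(1+q)^5 .$$

Hence (5) is equation (2) with the additional terms $g-4\kappa(1-z)^2(1-2z)^3$. Let $z$ be a smooth solution on $[0,T]$ with initial value $z_0$ and values in $(1/3,1/2)$. We first build an approximate trajectory that includes the ordering stage.

**Lemma 7.** There are smooth functions $m_2(t,s)$ and $n(\tau,s)$, with $m_2$ independent of $N$ and $|n|\le\min\{1,CN^{C\eta}e^{-c_0\tau}\}$, such that

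$$x^*=z+\chi\left(m_*(z)+N^{-2}m_2+n\right)$$

satisfies $x^*(0)=x(0)+O(N^{-2})$ and

$$\left|M[x^*(k+1)-x^*(k)]-f(x^*(k))\right|\le CN^{-4}+CN^{C\eta-2}e^{-c_0\tau}.$$

*Proof.* For smooth $z$ and $m$, the expression $f_u(z+\chi m)$ is even in the parameter $1/N$, by reflection about $u$. Thus

$$f_u(z+\chi m)=\chi_u\phi(z,m)+N^{-2}(F_0+\chi_uF_1)+O(N^{-4}),$$

where $F_0$ and $F_1$ are polynomials in $z$, $m$, and their first two derivatives, with smooth coefficients.

Take $m=m_*(z)$. Then $\psi_u=\Psi(z)+O(N^{-2})$ and $\sigma_{uv}=\Gamma(z)+O(1/N)$. The net current in direction $j$ is therefore $-J_j/N+O(N^{-2})$. Testing against smooth functions identifies $F_0$ with the right side of (5). Define $m_2$ by

$$\phi_m(z,m_*)\,m_2=\partial_tm_*(z)-F_1 .$$

Without $n$, the residual is now $O(N^{-4})$.

Let $n=m-m_*(z_0)$, where $m$ solves (4) with $z=z_0(s)$ and $m(0)=N^{-\eta}$. This solution enters a fixed small neighborhood of the stable zero $m_*$ within time $C+C\eta L$. The variational equations then bound $n$ and its first four derivatives in $s$ by $CN^{C\eta}e^{-c_0\tau}$.

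Including $n$ changes the leading residual by $O(|n|(|z-z_0|+N^{-2}))$, and $|z-z_0|\le C\tau/N^2$. It changes the remaining terms by $O(N^{C\eta-2}e^{-c_0\tau})$. Time discretization adds $O(1/M)$. ∎

In the rest of this subsection, $\|\cdot\|$ and $\|\cdot\|_4$ are the unnormalized $\ell^2$ and $\ell^4$ norms, and $\nabla_N$ and $\Delta_N$ are the unscaled lattice gradient and Laplacian. The next lemma provides stability.

**Lemma 8.** There are quadratic forms $Y=Y_\tau$, with $Y(\varepsilon)\asymp\|\varepsilon\|^2$ and $|\partial_\tau Y|\le CN^{-2}Y$, such that for $\|\varepsilon\|\le c_0$,

$$DY(\varepsilon)\left[f(x^*+\varepsilon)-f(x^*)\right]\le C\left(N^{-2}+\max_s|n|\right)Y(\varepsilon).$$

*Proof.* Let $Q=b\,\Gamma(z)D\psi(z+\chi m_*(z))$ and $\theta=Q\varepsilon$. Up to an operator error $O(1/N)$, the quadratic form of $Q$ is a sum over edges of $b\Gamma\Psi$ times

$$\frac{1+\alpha}{4\alpha(1-\alpha)}\varepsilon_u^2+\left(\frac1{1-\alpha}+\frac1{1-\beta}\right)\varepsilon_u\varepsilon_v+\frac{1+\beta}{4\beta(1-\beta)}\varepsilon_v^2,$$

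where $u$ is even. Four times the determinant of this form equals

$$\frac{2-q+q^2}{4q^3(1+q)}-\frac1{q^2}=\frac{(1-3q)(2+q)}{4q^3(1+q)}>0 .$$

Hence $\langle\varepsilon,Q\varepsilon\rangle\ge c_0\|\varepsilon\|^2$ for all $\varepsilon$, and $\|\theta\|\asymp\|\varepsilon\|$.

Put $\Theta=\|\nabla_N\theta\|+\|\theta\|/N$, $a=b\Gamma\Psi'>0$, and $\varphi=(1+\chi m_*')/a$. Differentiating $\psi=\Psi(z)$ along the checkerboards gives $Q\varphi=1+O(1/N)$ pointwise. Thus $\|Q(\varphi\theta)-\theta\|\le C\Theta$, and so $\|\varepsilon-\varphi\theta\|\le C\Theta$.

The local average $\Pi=I+\Delta_N/8$ annihilates $\chi$. Using also the two-dimensional Ladyzhenskaya inequality $\|\theta\|_4^2\le C\|\theta\|\Theta$, we obtain

$$\|\Pi^2\varepsilon-\theta/a\|+\|\nabla_N\Pi^2\varepsilon\|\le C\Theta,\qquad\|\varepsilon\|_4^2\le C\|\varepsilon\|\Theta.\tag{20}$$

Set $Y=\frac12\|\Pi\varepsilon\|^2+\frac12C_3\|\nabla_N\theta\|^2$. By (20), $Y\asymp\|\varepsilon\|^2$. The bound on $\partial_\tau Y$ holds because $\partial_\tau Q=O(N^{-2})$.

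Expanding the edge currents gives

$$f(x^*+\varepsilon)-f(x^*)=\Delta_N\theta+\nabla_N^*R+S,$$

with $\|R\|\le C(\|\varepsilon\|_4^2+\|\varepsilon\|/N)$ and $\|S\|\le C(N^{-2}+\max|n|)\|\varepsilon\|$. For the main term,

$$\begin{aligned}DY[\Delta_N\theta]&=\langle\Pi^2\varepsilon,\Delta_N\theta\rangle-C_3\langle\Delta_N\theta,Q\Delta_N\theta\rangle\\&\le-c_0\Theta^2+CN^{-2}\|\theta\|^2+C\Theta\|\Delta_N\theta\|-c_0C_3\|\Delta_N\theta\|^2 .\end{aligned}$$

Fix $C_3$ so large that this is at most $-\frac12c_0\Theta^2+CN^{-2}Y$. By (20), the term with $R$ contributes at most

$$C\Theta\|R\|\le C\|\varepsilon\|\Theta^2+C\Theta\|\varepsilon\|/N,$$

which is at most $\frac12c_0\Theta^2+CN^{-2}Y$ when $\|\varepsilon\|$ is small. The term with $S$ has the stated size. ∎

These two lemmas give uniform convergence.

**Theorem 2.** Consider the linear rule on the two-dimensional periodic grid. Let $z$ be a smooth solution of (5) on $[0,T]$ with values in $(1/3,1/2)$. There is $\eta_0>0$ such that, under (18) with $0<\eta<\eta_0$,

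$$\max_{k_0\le k\le TMN^2}\ \max_u\left|x_u(k)-z(t_k,u/N)-\chi_um_*(z(t_k,u/N))\right|\to0$$

in probability.

*Proof.* Let $\varepsilon=x-x^*$, and stop when $\|\varepsilon\|$ first exceeds a small fixed $\delta$. Before then no discards occur, because $x^*$ is bounded away from one. The noise adds at most $CN^2/M^2$ to the expectation of $Y$ in each slot. By Lemmas 7 and 8 and Young's inequality, the conditional expected increment of $Y$ is at most

$$\frac CM\left[\left(N^{-2}+e^{-c_0\tau}+\max|n|\right)\left(Y+N^{C\eta-2}\right)+\frac{N^2}M\right].$$

We have $Y(0)\le CN^{-2}$ and $\int_0^\infty\max|n|\,d\tau\le C+C\eta L$. Gronwall's inequality bounds the stopped expectation of $Y$ by

$$CN^{C\eta}(N^{-2}+N^4/M)\le CN^{C\eta-1}.$$

For small $\eta$, the probability of stopping therefore tends to zero. Finally, $n\to0$ uniformly for $k\ge k_0$. ∎

The initial data in (18) converge uniformly to $z_0$, yet the limit solves (2) when $g=\kappa=0$. In this regime equation (1) fails even for spatial averages.

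### B. Gridlock Above Density 1/2

The diffusion coefficient in (2) vanishes at $z=1/2$. Beyond that density the chain itself stops.

**Theorem 3.** Consider the linear rule on the two-dimensional periodic grid, with $g=0$ and $1/2<z_0<1$. Assume (18) with $\eta>0$ small enough. With probability tending to one, no transmission succeeds after slot $M\log^2M$. In the final state every even node is full, and $x_u=2z_0(u/N)-1+o(1)$ uniformly over odd nodes.

*Proof.* A full node always transmits and so never receives. Since $g=0$, there are no discards. By Azuma's inequality, with probability tending to one, all partial sums of $\xi_u/M$ up to time $\tau=\log^2M$ are at most $M^{-1/3}$. Call this event $\Omega$.

The first positive zero of (19) is now $1-z_0$, and it is simple. The solution of (4) starting from $N^{-\eta}$ is within $N^{-\eta}$ of it by time $\tau_3=C+C\eta L$. On $\Omega$, Gronwall's inequality gives $|x-z_0-\chi m|\le CN^{C\eta-1}\le N^{-\eta}$ up to $\tau_3$, for small $\eta$.

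For even $u$, let $\upsilon_u=1-x_u$. After $\tau_3$, stop if some $\upsilon_u$ exceeds a small fixed $\delta$, or if some odd $x_u$ differs from $2z_0(u/N)-1$ by more than $\delta$. Before stopping, an even node $u$ gains a message with probability between $c_0\upsilon_u$ and $\upsilon_u$. It can lose one only if three even nodes at distance two are silent. The drift of $\upsilon_u$ per unit fast time is therefore at most

$$-c_0\upsilon_u+\delta^2\max_{\operatorname{dist}(w,u)=2}\upsilon_w.\tag{21}$$

Take $8\delta^2\le c_0/2$. On $\Omega$, subtracting the noise sums and using (21) gives

$$\max_u\upsilon_u\le CN^{-\eta}e^{-c_0(\tau-\tau_3)/2}+CM^{-1/3}.$$

Odd nodes have drift $O(\max\upsilon)$, so they move by $O(N^{-\eta}+M^{-1/3}\log^2M)$. Thus on $\Omega$ no stopping occurs before time $\log^2M$.

Summing (21) shows that the expectation of $\sum_u\upsilon_u$, on the event that stopping has not occurred, is at most $N^2e^{-c_0(\tau-\tau_3)/2}$. At $\tau=\log^2M$ this is $o(1/M)$. The sum is a multiple of $1/M$, so it is zero with probability tending to one.

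From then on every even node transmits in every slot. Even nodes cannot receive, and every odd node has four transmitting neighbors. No message moves again. ∎

## V. Conclusion and Future Work

Above the transmission probability $1/(2d-1)$, the coefficients of the continuum model must be computed on a checkerboard. For the exponential rule on periodic grids, under (A1)–(A4), we have proved this from smooth initial data, with the order created by the chain's own noise. For the linear rule in two dimensions, under (18), we have obtained the corrected equation (2) and, without arrivals, gridlock above density $1/2$.

Three cases remain open. When the congested region advances, the inequality of Lemma 2 points the wrong way, and one would need to control the walls formed at the moving boundary. Boundary sinks make $\log\Psi(z)$ singular and are not covered by our energy estimate. Finally, we have not proved the limit for the linear rule without an initial perturbation.
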